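\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand\myparagraph[1]{\medskip\noindent\textbf{#1} ---}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tx}{\tilde x}

\title{Tight Bounds on the Noise Amplification of Program Supervision,\\
and Why Oracle Transfer Avoids It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Models for Visual Question Answering (VQA) can be trained to predict the steps of a reasoning program through an auxiliary loss. This has been observed to work best when training starts from perfect (oracle) visual inputs. We prove that oracle inputs can be necessary. Consider programs with a fixed number $G$ of operations, each made of $w$ large-margin linear classifiers, and an object detector that fails on a fraction $\delta$ of the images. With an additive program loss, the best worst-case error that efficient noisy gradient training can reach, over all architectures, is $\min\{1,\delta w^G\}$ up to a factor $w^{o(1)}$. For losses of degree $d\le\sqrt w$ in the annotation, the same law holds with $w/d^2$ in place of $w$. The additive loss applied to oracle inputs gives error $O(\delta)$ after deployment, whereas oracle inputs without programs do not help. Even with a perfect detector, noisy stochastic gradient training with an additive loss has sample complexity $w^{2G\pm O(1)}$. The lower bounds use no complexity-theoretic assumption.
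\end{abstract}

\section{Introduction}

A VQA model sees an image through an imperfect object detector, and it often learns to answer from the statistics of the dataset instead of reasoning \cite{roses}. Kervadec, Wolf, Antipov, Baccouche and Nadri \cite{source} combine two remedies. \emph{Oracle transfer} \cite{patterns} first trains on ground-truth scenes. \emph{Program supervision} adds a loss term for each operation and argument of the program that answers the question. In their experiments on GQA \cite{gqa}, the two remedies are complementary.

They offer two explanations. The first is that visual noise keeps a model from learning to reason, which they leave as a hypothesis. The second is that program supervision lowers sample complexity. For this they assume that supervised modules are learned independently \cite[Assumption 3]{source}, and compare two upper bounds. Neither explanation says why oracle inputs should still matter once programs are supervised. If every annotation is correct, every module is easy to learn, and the detector is right on almost every image, what is left for the oracle to contribute?

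We answer this question in the worst case. An auxiliary loss never shows the annotation to the network, so each operation has to be learned from the network's own estimate of the earlier ones. A union bound then lets the error grow by the width $w$ at each operation. We show that no architecture and no efficient use of noisy gradients can avoid this growth. More generally, for a loss of degree $d\le\sqrt w$ in the annotation, the attainable error is
\begin{equation}\label{eq:law}
\min\Big\{1,\ \delta\,\big(w/d^2\big)^{G}\Big\}\cdot w^{\pm o(1)} .
\end{equation}
The loss of \cite{source} has $d=1$. Missing one object in a fraction $w^{-G+o(1)}$ of the images can then reduce the trained model to guessing the most frequent answer.

Our contributions are:
\textbf{(i)} matching upper and lower bounds that establish \eqref{eq:law};
\textbf{(ii)} a lower bound for additive losses in which every step is a multi-mode reasoning function of the form studied in \cite{source};
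\textbf{(iii)} a proof that oracle inputs and program supervision can succeed together where each fails alone;
\textbf{(iv)} the sample complexity of additive program supervision, up to a factor $w^{1+o(1)}$.

\section{Related Work}

\myparagraph{Learning from intermediate steps}
With teacher forcing, the true earlier steps are inputs to the model, and a composition of learnable steps is learnable \cite{wies,malach,joshi}. Without it, Kim and Suzuki \cite{kim} treat parities. Daniely \cite{daniely} learns deep hierarchies of polynomial threshold functions with a loss that is a sum over labels. He assumes that the labels are exact functions of the input, and fits a fixed training set to a precision that depends on its size. We study what happens when the input is slightly wrong, or when gradients are noisy and examples are fresh.

\myparagraph{Compounding errors}
Rivest and Sloan \cite{rivest} identified the accumulation of errors as the obstacle to learning sub-concepts one at a time. For small classes of sub-concepts they avoided it by letting the learner abstain. Xu et al.\ \cite{xu}, on whom the analysis of \cite{source} builds, control it through stability assumptions. The closest lower bounds we know are those of Rohatgi et al.\ \cite{rohatgi}. For sequences of length $H$, they show that next-token objectives amplify misspecification by a factor of about $H$. Under a cryptographic assumption, they also show that no efficient algorithm achieves a factor $\exp(\log^{1-c}H)$. Our lower bound concerns a different class of objectives, and its factor exceeds any fixed power of the program size once the depth is a large enough constant.

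\myparagraph{Tools}
We model gradient training by statistical queries \cite{kearns,abbe}. Our algorithm is an averaged perceptron \cite{bfkv} that updates at the first mistake, as in \cite{collins}. The lower bound uses pattern matrices \cite{sherstov}, Markov's inequality in the manner of Nisan and Szegedy \cite{nisan}, and $k$-wise uniform strings \cite{abi}. Cancelling low-order correlations with corrupted examples is a standard idea in robust statistics \cite{dks}. Hiding a computation from low-order observers is the subject of \cite{isw,bivw}. What we add is a way to iterate the cancellation, so that the examples hidden at one operation act as the corrupted examples of the next.

\section{Reasoning programs, detectors and program losses}\label{sec:model}

Let $x$ be a question together with the ground-truth scene. A program of \emph{depth} $G$ and \emph{width} $w$ performs $G$ operations with outputs $z_1,\dots,z_G\in\{0,1\}^w$. As with the visual arguments of \cite{source}, one may think of $z_g$ as marking the objects selected by operation $g$. A last operation with a single output gives the answer $y=z_{G+1}\in\{0,1\}$. We call each output bit a \emph{step}, and $z=(z_1,\dots,z_{G+1})$ the \emph{annotation}.

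\begin{assumption}[Every step is easy]\label{as:steps}
There are known, polynomial-time computable maps $\psi_{g,i}$ into the unit ball of $\mathbb R^p$, and unknown vectors $\theta_{g,i}$ in that ball, such that
\[
z_{g,i}=\one\big[\langle\theta_{g,i},\psi_{g,i}(x,z_{<g})\rangle>0\big].
\]
Almost surely, all these inner products have absolute value at least $\gamma$.
\end{assumption}

\begin{assumption}[The detector rarely fails]\label{as:shift}
The detector returns an input $\tx$, jointly distributed with $x$, such that $\Prob(\tx\ne x)\le\delta$.
\end{assumption}

The annotation is computed from $x$, and is always complete and correct. The \emph{error} of a predictor $f$ is $\Prob(f(\tx)\ne y)$. The true program, run on $\tx$, has error at most $\delta$.

\begin{defn}[Order]
Let $F(\tx,z)$ be defined for all $z\in\{0,1\}^{Gw+1}$, with values in the unit ball of a Euclidean space. It has \emph{order $d$} if, for each $\tx$, its coordinates are polynomials of degree at most $d$ in $z$.
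\end{defn}

The intended $F$ is the rescaled gradient of the loss on one example. An \emph{additive} loss has the form $\sum_{g,i}\mathcal L_{g,i}(\mathrm{net}(\tx),z_{g,i})$. Its gradient has order 1 for every network, because any function of one bit is affine. This covers the sum of cross-entropies in \cite{source}, provided the decoder is not fed the annotation. Pairwise losses have order 2. Teacher forcing places no restriction on the order.

\begin{defn}[Learners]
A learner of order $d$ adaptively chooses one map $F$ of order $d$ per iteration, and finally outputs a predictor with values in $\{0,1\}$. A \emph{query learner} with tolerance $\tau$ receives any vector within distance $\tau$ of $\E F(\tx,z)$. A \emph{stochastic learner} receives $F(\tx,z)+\mathcal N(0,I)$ on a fresh example.
\end{defn}

Query learners include gradient descent on the population loss with inexact gradients. Stochastic learners include one-pass SGD with batches of size $B$ and added Gaussian noise of standard deviation $B^{-1/2}$ per coordinate. The architecture and the update rule are arbitrary.

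\section{Noise amplification of program supervision}\label{sec:main}

We begin with what can be achieved. The algorithm learns the operations in order, and splits each one into groups of about $d^2$ steps that are trained together.

\begin{thm}[Upper bound]\label{thm:upper}
Suppose Assumptions \ref{as:steps} and \ref{as:shift} hold with $0<\delta<1$. For an absolute constant $c_0>0$, let
\[
s=\min\Big\{w,\ \max\big\{1,\lfloor c_0d^2/\log(4w/\delta)\rfloor\big\}\Big\}.
\]
There is a polynomial-time query learner of order $d$, with $O(Gw/\gamma^2)$ iterations and tolerance $\delta/(8\sqrt s)$, whose error is at most
\[
(7/\gamma)^{G+1}\,\lceil w/s\rceil^{G}\,\delta .
\]
With teacher forcing, error $6\delta/\gamma$ is reached with $O(Gw/\gamma^2)$ iterations and tolerance $\delta/(8\sqrt{Gw+1})$.
\end{thm}

For fixed $G$, $1/\gamma=w^{o(1)}$, $1/\delta=w^{O(1)}$ and $d\le\sqrt w$, the first bound is $\delta(w/d^2)^Gw^{o(1)}$. Our main result is that it cannot be improved.

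\begin{thm}[Matching lower bound]\label{thm:lower}
Fix $G\ge1$ and $C>0$. There is $M=\exp\big(\Omega(\log^2w/(\log\log w)^3)\big)$ with the following property. Let $w$ be large, $1\le d\le\sqrt w$ and $w^{-C}\le\delta\le1/4$. Then there are an input distribution, a detector, feature maps and a finite family of programs that satisfy Assumptions \ref{as:steps} and \ref{as:shift} with $p,1/\gamma\le w^{o(1)}$, and for which:
\begin{enumerate}
\item[(a)] The probability $a=\Prob(y=1)$ is the same for all programs of the family, and
\[
\min\big\{1/9,\ \delta\,(w/d^2)^G\,w^{-o(1)}\big\}\le a\le 1/2 .
\]
\item[(b)] Take any learner of order $d$ with at most $M$ iterations, either a stochastic learner or a query learner with tolerance $1/M$ and worst-case replies. In any iteration, allow it to choose instead an arbitrary map of the \emph{oracle} input and the answer, $F(x,y)$, into the unit ball. For a random program of the family, with probability at least $1-1/M$, its output satisfies
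\[
|\mathrm{Cov}(f(\tx),y)|\le 1/M .
\]
In particular, its error is at least $a-2/M$.
\end{enumerate}
The only fault of the detector is to miss one object, which is present in at most a fraction $\delta$ of the images.
\end{thm}

The learner therefore does essentially no better than the shortcut of always giving the frequent answer. In the terms of \cite{roses}, it can gain accuracy on the tail answer only by losing as much on the head answer.

The feature maps in Theorem \ref{thm:lower} are designed for the proof. For additive losses no such design is needed.

\begin{thm}[Multi-mode reasoning functions]\label{thm:quad}
For query learners of order $d=1$, the conclusions of Theorem \ref{thm:lower} also hold for a family with $p,1/\gamma\le w^{O(1)}$ in which every step is the sign of a quadratic polynomial in the raw input bits and the outputs of earlier operations.
\end{thm}

After a constant coordinate is appended to the input, these polynomials are sums of products of a linear mode selector and a linear module. These are the reasoning functions of \cite[Theorem 4.2]{source} with modules of degree one. All three theorems are proved in the supplementary material (Appendix A).

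\myparagraph{How the amplification works}
The missed object makes a small set of examples behave differently, and the learner cannot see which ones. Each of the $w$ steps of the next operation fires on a rare event of its own. Alone, such an event would be easy to learn from its correlations with a few input bits. We let the hidden examples supply the opposite correlations. An additive loss inspects the steps separately, so the same hidden examples can do this for all $w$ steps at once. The union of the $w$ events is a new hidden set, almost $w$ times larger, and the argument repeats. Against order $d$, the opposite correlations are carried by random patterns of density about $1/d^2$. One hidden example then serves about $w/d^2$ steps.

\myparagraph{Scope of the claims}
The bounds are asymptotic and worst-case, and we do not claim that GQA contains such programs. The detector fails systematically on one kind of object, and appearance shift is not modelled. Some restriction on the learner is unavoidable, since teacher forcing succeeds on the same data. Ours excludes learners that read individual examples from precise gradients \cite{abbe}, and per-example processing of high order, such as clipping. It also excludes fitting a small fixed training set exactly, as in \cite{daniely}. A set of far fewer than $1/\delta$ examples is unlikely to contain a detector failure, and on such a set an exact fit acts as teacher forcing.

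\section{Consequences for oracle transfer}

\myparagraph{The two remedies are complementary}
The theorems give an ablation in which every entry is proved.

\begin{cor}\label{cor:table}
Fix $G\ge1$ and let $\delta=w^{-G+1/2}$. For large $w$, the family of Theorem \ref{thm:lower} with $d=1$ satisfies the bounds of Table \ref{tab:main}. The lower bounds hold for all learners with polynomially many iterations and inverse-polynomial tolerance. The upper bounds are reached in polynomial time.
\end{cor}

\begin{table}[h]\centering
\begin{tabular}{llc}
\toprule
Training on oracle inputs & Training on detector inputs & Error after deployment\\
\midrule
answers only & answers only & $\ge 1/10$\\
none & additive program loss & $\ge 1/10$\\
answers only & additive program loss & $\ge 1/10$\\
additive program loss & none & $\le 2\delta$\\
none & teacher forcing & $\le \delta\,w^{o(1)}$\\
\bottomrule
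\end{tabular}
\caption{Five training schemes on the same family of programs.}\label{tab:main}
\end{table}

The third row shows that having both ingredients is not enough. The program loss has to be applied during the oracle phase, as is done in \cite{source}.

\myparagraph{Modules are not learned independently}
Sampling noise is amplified in the same way as visual noise.

\begin{cor}[Sample complexity]\label{cor:samples}
Fix $G$, let the detector be perfect, and consider programs with $p,1/\gamma\le w^{o(1)}$. To reach error below $1/10$ with probability $2/3$, a stochastic learner of order 1 needs $w^{2G-o(1)}$ examples in the worst case, and $w^{2G+1+o(1)}$ examples suffice. With teacher forcing, $w^{O(1)}$ examples suffice, with an exponent that does not depend on $G$.
\end{cor}

If the modules were learned independently, their sample complexities would add. Under an additive loss, each further operation can instead multiply the cost by about $w^2$. For these learners, Assumption 3 of \cite{source} therefore fails in general, whatever the architecture.

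\section{Conclusion}

We have determined, up to lower-order factors, how much visual noise program supervision tolerates as a function of depth, width and the order of the loss. The result gives a worst-case proof of the hypothesis behind oracle transfer: a very small amount of visual noise can force a shortcut, and supervising programs on clean inputs removes the obstacle. It also shows that a loss must have order about $\sqrt w$ to do without the oracle. Two open questions are whether $M$ can be made exponential, and what the corresponding law is under appearance shift.

\myparagraph{Broader Impact}
This work is theoretical. It suggests that a low failure rate of the detector is not, by itself, evidence that a system trained on its outputs will be reliable on rare answers.

\clearpage
\appendix
\noindent{\huge\textbf{Supplementary Material}}

\section{Proofs of Section 4}

\subsection{Proof of Theorem \ref{thm:upper}}

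We first treat one group of at most $s$ steps. Let $(\psi_i,z_i)_i$ be random, with $\|\psi_i\|\le1$. Suppose that, outside an event of probability at most $\epsilon$, we have $(2z_i-1)\langle\theta_i,\psi_i\rangle\ge\gamma$ for all $i$, where $\|\theta_i\|\le1$. For candidate weights $\vartheta=(\vartheta_i)_i$, let $I_i$ indicate that $i$ is the first index with $\one[\langle\vartheta_i,\psi_i\rangle>0]\ne z_i$. Put
\[
\mathrm{err}=\E\sum_iI_i,\qquad U=\E\big(I_i(2z_i-1)\psi_i\big)_i .
\]

\begin{lem}\label{lem:group}
Given estimates of $\mathrm{err}$ within $\epsilon$ and of $U$ within $\epsilon/(2\sqrt s)$, one finds $\vartheta$ with $\mathrm{err}\le6\epsilon/\gamma$ after at most $64s/\gamma^2$ updates.
\end{lem}

\begin{proof}
Start from $\vartheta=0$. Stop when the estimate of $\mathrm{err}$ is at most $5\epsilon/\gamma$. Otherwise add $(\gamma/8)\hat U/\|\hat U\|$ to $\vartheta$, where $\hat U$ is the estimate of $U$, and project onto the ball of radius $\sqrt s$.

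At an update, $\mathrm{err}\ge4\epsilon/\gamma$. Hence $\langle\theta,U\rangle\ge\gamma\,\mathrm{err}-2\epsilon\ge\gamma\,\mathrm{err}/2$. Also $\langle\vartheta,U\rangle\le0$ and $\|U\|\le\mathrm{err}$. Since $\|\theta-\vartheta\|\le2\sqrt s$, we get
\[
\langle\theta-\vartheta,\hat U\rangle\ge\gamma\,\mathrm{err}/2-\epsilon\ge\gamma\,\mathrm{err}/4,
\qquad \|\hat U\|\le2\,\mathrm{err}.
\]
Each update thus lowers $\|\theta-\vartheta\|^2$ by at least $\gamma^2/64$, and initially this quantity is at most $s$.
\end{proof}

Let $\hat z_{<g}(\tx)$ be the outputs of the operations learned so far. Suppose that the event $\{\tx\ne x\text{ or }\hat z_{<g}\ne z_{<g}\}$ has probability at most $\epsilon$, where $\epsilon\ge\delta$. For $g=1$ this holds with $\epsilon=\delta$. Split operation $g$ into $\lceil w/s\rceil$ groups, and apply the lemma to each with the features $\psi_{g,i}(\tx,\hat z_{<g}(\tx))$. The corresponding event for $g+1$ has probability at most
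\[
\epsilon+6\lceil w/s\rceil\epsilon/\gamma\le7\lceil w/s\rceil\epsilon/\gamma .
\]
The answer is a single group and costs a last factor $7/\gamma$. This proves the error bound.

It remains to obtain the estimates at order $d$. The features depend only on $\tx$, so for fixed $\tx$ each $I_i$ is a conjunction of at most $s$ literals of $z$. If $s=1$ it has degree one. In general, we use the result of \cite{bcwz} that a conjunction of $s$ literals is uniformly approximated within $\eta\le1/3$ by a polynomial of degree $O(\sqrt{s\log(1/\eta)})$. Take $\eta=\delta/(4s)$. The degree is at most $d$ if $c_0$ is small enough. Substitute these polynomials for the $I_i$, and halve the resulting maps so that they lie in the unit ball. With $\tau=\delta/(8\sqrt s)$, the error on $U$ is at most $2\tau+\sqrt s\,\eta=\delta/(2\sqrt s)$. The error on $\mathrm{err}$ is at most $2\tau+s\eta\le\delta/2$.

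For teacher forcing, apply the lemma once to all $Gw+1$ steps, with features $\psi_{g,i}(\tx,z_{<g})$ and $\epsilon=\delta$. Whenever no step is mistaken, the learned program run on $\tx$ reproduces $z$. \qed

\subsection{The common setting of the lower bounds}\label{sec:common}

Throughout, $G$ and $C$ are fixed, $w$ is large, and logarithms are in base 2. Put
\[
\Lambda=\log w,\quad A=\Big\lfloor\frac{\Lambda}{\log\Lambda}\Big\rfloor,\quad n=2^A,\quad
k=\Big\lfloor\frac{A}{7\log A}\Big\rfloor,\quad M=n^{k/5},\quad d_*=d\lceil\Lambda\rceil^2 .
\]
Then $n=w^{o(1)}$, $\Lambda=(1+o(1))A\log A$ and $A^{7k}\le n$. Moreover $2^kA^{O(1)}\le n$.

\myparagraph{Inputs}
The oracle input is $x=(X,\omega)$, where $X$ is uniform in $\{\pm1\}^{D\times n}$, with $D\le w^2$, and $\omega$ is independent of $X$. The variable $\omega$ describes one object. It is present with probability $\epsilon_0$, the largest power of two not exceeding $\delta$, and otherwise $\omega=\bot$. The detector returns $\tx=(X,\bot)$.

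If $w<2n^{10}d_*^2$, then $w/d^2=w^{o(1)}$. In this case Theorem \ref{thm:lower} follows by making all operations zero and $y=\one[\omega\ne\bot]$, which is independent of $\tx$. Otherwise let $\rho\ge2$ be the largest power of two not exceeding $w/(n^{10}d_*^2)$, and set
\[
\epsilon_g=\min\{\rho^g\epsilon_0,\ 2^{g-G-3}\},\qquad 1\le g\le G .
\]
These are powers of two with $w^{-O(1)}\le\epsilon_g\le\rho\,\epsilon_{g-1}$. In both constructions below, $y=1$ exactly when $\omega\ne\bot$ or one of $G$ events occurs. The $g$th event has probability between $(1-1/n)\epsilon_g$ and $\epsilon_g$. This gives part (a).

\myparagraph{Hidden bits}
A program of the family is indexed by a uniformly random \emph{key}, which chooses a column $j_r\in[n]$ and a sign $\sigma_r$ for each row $r$. The \emph{hidden bits} are $u_r=\sigma_rX_{r,j_r}$. They are uniform for every key. We write $\chi_\alpha=\prod_{r\in\alpha}u_r$, and $\odot$ for the coordinatewise product.

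Each step tests whether $u$ lies in a subcube, possibly empty, which a key-independent rule selects from $(\omega,z_{<g})$. Different operations use disjoint sets of hidden bits. A subcube test is the sign of an affine form
\begin{equation}\label{eq:affine}
\pi_0+\sum_r\pi_ru_r,\qquad \pi_r\in\{0,\pm1\},\quad \pi_0=1-\sum_r|\pi_r| ,
\end{equation}
and the empty subcube corresponds to the constant $-1$. These forms always have absolute value at least one.

\myparagraph{Syndromes}
For $A\le K\le A^2$, there is a map $\mathsf m:\{\pm1\}^A\to\{\pm1\}^{K-A}$ such that the \emph{codeword} $(c,\mathsf m(c))$ is $k$-wise uniform when $c$ is uniform. To construct it, extend the standard basis of $\mathbb F_2^A$ greedily to $K$ vectors, any $k$ of which are linearly independent, and take the corresponding characters of $c$. This is possible, in time $n^{O(1)}$, because $K^k<2^A$. The \emph{syndrome} of a uniform string $(c,e)\in\{\pm1\}^K$ is $e\odot\mathsf m(c)$. It is uniform and independent of $c$. Given the syndrome, the string is a fixed shift of a uniform codeword. Hence the syndrome is also independent of any $k$ coordinates of the string.

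\myparagraph{Concealment}
For a random variable $\phi$ and a discrete variable $Z$, write $[\phi;Z]$ for the signed measure $\zeta\mapsto\E[\phi\one\{Z=\zeta\}]$. For a signed measure $\mu$ on a Boolean cube, define
\[
\|\mu\|_{(e)}=\sup\Big\{\Big|\sum_\zeta\mu(\zeta)P(\zeta)\Big| :\ \deg P\le e,\ |P|\le1\text{ on the cube}\Big\}.
\]
This seminorm is at most the $\ell_1$ norm. It satisfies $\|\mu\otimes\nu\|_{(e)}\le\|\mu\|_{(e)}\|\nu\|_{(e)}$, because integrating out the second factor leaves a polynomial of degree at most $e$ bounded by $\|\nu\|_{(e)}$. A quantity is \emph{negligible} if it is at most $w^{O(1)}2^{-A^2/2}$. The family is \emph{concealed at degree $e$} if, for all $1\le|\alpha|\le k$,
\[
[\chi_\alpha;(\omega,y)]=0\qquad\text{and}\qquad \big\|[\chi_\alpha;z]\big\|_{(e)}\text{ is negligible}.
\]

\begin{lem}\label{lem:sq}
Concealment at degree $d$ implies part (b) of Theorem \ref{thm:lower} for query learners. Concealment at degree $d_*$ implies it for stochastic learners as well.
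\end{lem}

\begin{proof}
Suppose the family is concealed at degree $e$. Let $F(X,Z)$ take values in a unit ball, where either $Z=(\omega,y)$, or $Z=z$ and $F$ has order $e$. Let $\E_0$ refer to the \emph{null} law, under which $X$ and $Z$ are independent with their true marginals. This law does not depend on the key. We claim that
\begin{equation}\label{eq:var}
\E_{\rm key}\|\E F-\E_0F\|^2\le2n^{-k}.
\end{equation}
Put $\mu^\alpha=[\chi_\alpha;Z]$, so that $\Prob(Z=\zeta\mid X)=\sum_\alpha\mu^\alpha(\zeta)\chi_\alpha$. Let $\hat F_\zeta$ be the Fourier transform of $F(\cdot,\zeta)$, and let $S_\alpha=\{(r,j_r):r\in\alpha\}$. Then
\[
\E F-\E_0F=\sum_{\alpha\ne\emptyset}\Big(\prod_{r\in\alpha}\sigma_r\Big)V_\alpha,
\qquad V_\alpha=\sum_\zeta\mu^\alpha(\zeta)\hat F_\zeta(S_\alpha).
\]
Averaging the squared norm over the signs gives $\sum_{\alpha\ne\emptyset}\|V_\alpha\|^2$.

For $|\alpha|\le k$, take inner products with unit vectors. Concealment shows that $\|V_\alpha\|$ is negligible. There are at most $D^k\le2^{A^2/3}$ such sets, so they contribute at most $n^{-k}$. For $|\alpha|>k$, the inequality $|\mu^\alpha|\le\mu^\emptyset$ gives
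$\|V_\alpha\|^2\le\sum_\zeta\mu^\emptyset(\zeta)\|\hat F_\zeta(S_\alpha)\|^2$.
A fixed set of entries of $X$ can equal $S_\alpha$ for only one $\alpha$, and does so with probability at most $n^{-|\alpha|}$. By Parseval's identity, these terms contribute at most $n^{-k}$ on average. This proves \eqref{eq:var}.

\emph{Query learners.} Fix the learner's randomness, and consider the run in which every reply is $\E_0F$. Its maps and its output $f$ do not depend on the key. Add the map $f(\tx)y$ to the list. By \eqref{eq:var} and Chebyshev's inequality, all null values are within $1/M$ of the true ones, except for a fraction $2(M+1)M^2n^{-k}\le1/M$ of the keys. For the other keys this run is valid, and $|\E[fy]-a\E f|\le1/M$. The error equals $a+(1-2a)\E f-2\,\mathrm{Cov}(f,y)$, which is at least $a-2/M$.

\emph{Stochastic learners.} With respect to $\mathcal N(0,I)$, the reply has density $\mathcal R(o)=\E\exp(\langle F,o\rangle-\|F\|^2/2)$. For two such densities, coming from independent $F$ and $F'$, the Gaussian integral of $\mathcal R\mathcal R'$ is $\E\exp\langle F,F'\rangle$. Therefore
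\begin{equation}\label{eq:hermite}
\|\mathcal R-\mathcal R'\|_{L^2(\mathcal N(0,I))}^2=\sum_{j\ge1}\frac{\|\E F^{\otimes j}-\E F'^{\otimes j}\|^2}{j!}.
\end{equation}
Compare the true and the null replies. For $j\le\lceil\Lambda\rceil^2$, inequality \eqref{eq:var} with $e=d_*$ applies to $F^{\otimes j}$. The other terms sum to at most $n^{-k}$. So \eqref{eq:hermite} is at most $7n^{-k}$ on average over the key, and the average total variation distance is at most $2n^{-k/2}$.

Couple the true run with the null run, one reply at a time. The null run is independent of the key, so the two runs differ with probability at most $2Mn^{-k/2}=2M^{-3/2}$. By \eqref{eq:var}, the output of the null run has $|\mathrm{Cov}(f,y)|>1/M$ with probability at most $2M^{-3}$. The sum of these probabilities is at most $1/M$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quad}}

We prove this theorem first, because its cancellations are exact. Let $w_1$ be the largest power of two not exceeding $w$, and put $N=w_1/n$. Each operation uses $w_1$ steps, and the others are zero. Encode $\omega$ as $z_0\in\{0,1\}^N$, which is zero if the object is absent and a uniform unit vector otherwise.

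Operation $g$ has a string $v$ of $K=\log(w_1/\epsilon_g)$ hidden bits and a string $v'$ of $A^2$ further hidden bits. Fix $N$ values of the syndrome of $v$. Exactly $w_1$ strings $v^{(1)},\dots,v^{(w_1)}$ have one of these syndromes. Step $i$ is defined by three cases.
\begin{enumerate}
\item If $z_0,\dots,z_{g-1}$ are all zero, it tests $v=v^{(i)}$.
\item If $z_{g-1}$ is the first nonzero vector, it is a unit vector and determines a \emph{seed} in $[N]$. The seed is its index if $g=1$, and otherwise the syndrome of the string that it marks. The step performs a test assigned to this seed below.
\item Otherwise the step is zero.
\end{enumerate}
The answer is one exactly when some $z_g$, $0\le g\le G$, is nonzero.

To define the tests in case 2, put
\[
\kappa=\frac{2(1-\epsilon_{g-1})\epsilon_g}{n^2\epsilon_{g-1}}\le\frac{2\rho}{n^2}.
\]
This is an integer multiple of $2\epsilon_g/n^2$. So it is a sum of at most $2\rho/n^2+A^2$ terms $2^{-j}$ with $0\le j\le A^2$. Create one test for each choice of:
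\begin{itemize}
\item a term $2^{-j}$ of this sum, and one of the $n$ codewords of length $A^2$;
\item a set $\beta\subseteq[K]$ with $1\le|\beta|\le k$, and a string $\xi\in\{\pm1\}^\beta$ whose entries have product $-1$.
\end{itemize}
For step $i$, the test checks that $v'$ agrees with the codeword in its first $j$ coordinates, and that $v\odot v^{(i)}$ equals $\xi$ on $\beta$. There are at most $2\rho+n^2A^2\le N$ tests. Assign them to distinct seeds, and give the remaining seeds the empty test.

Summed over all seeds, the tests of step $i$ give
\begin{equation}\label{eq:junk}
T(v')\sum_\beta\frac{1-\chi_\beta(v\odot v^{(i)})}{2}.
\end{equation}
Here $T$ has mean $n\kappa$. It has no Fourier coefficient of degree $1,\dots,k$, because codewords are $k$-wise uniform.

Let $1\le|\alpha|\le k$. We show that $\E[\chi_\alpha z_{g,i}]=0$. This is clear if $\alpha$ contains a bit of a later operation. The case and the seed are functions of $\omega$ and the earlier syndromes, so it also holds if $\alpha$ contains a bit of an earlier operation. By \eqref{eq:junk}, it holds if $\alpha$ contains a bit of $v'$. Suppose finally that $\alpha$ consists of bits of $v$. Given that case 3 does not occur, case 1 has probability $1-\epsilon_{g-1}$, and each seed has probability $\epsilon_{g-1}/N$. The conditional expectation is
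\[
\chi_\alpha(v^{(i)})\Big((1-\epsilon_{g-1})\frac{\epsilon_g}{w_1}-\frac{\epsilon_{g-1}}{N}\cdot\frac{n\kappa}{2}\Big)=0 .
\]
The answer is a function of $\omega$ and the syndromes, so $[\chi_\alpha;(\omega,y)]=0$. The family is thus concealed at degree one, and Lemma \ref{lem:sq} applies.

Let $P_i$ be the affine form \eqref{eq:affine} for case 1, and $P_{ij}$ the form for case 2 when $z_{g-1,j}=1$. Step $i$ is the sign of
\[
\Big(1-\sum_jz_{g-1,j}\Big)P_i+\sum_jz_{g-1,j}P_{ij}-w^2\sum_{g'<g-1}\sum_jz_{g',j}.
\]
The answer is the sign of $2\sum_{g\le G}\sum_jz_{g,j}-1$. These are polynomials of degree at most two in the input and the earlier outputs. Their coefficients are integers of size $w^{O(1)}$, and their values are nonzero integers. With the normalized monomials as features, $p$ and $1/\gamma$ are $w^{O(1)}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

A map of order two can already read the seed of the previous construction. We now have to hide the seed, and also to cancel the record that earlier operations leave in the annotation. Write $\|\cdot\|$ for $\|\cdot\|_{(d_*)}$, and $\mu\approx\nu$ when $\|\mu-\nu\|$ is negligible.

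\myparagraph{Sparse patterns}
Let $\Delta_0$ be the point mass at the zero vector, and $\Delta_i$ the point mass at the $i$th unit vector. For a set $U$ of coordinates, let $R_U$ be the average of $\Delta_i$ over $i\in U$. Let $B_U(q)$ be the law of independent Bernoulli$(q)$ bits on $U$, with zeros elsewhere. Let $q_0$ be the largest power of two not exceeding $1/(2d_*^2)$, and put $q_j=2^{-j}q_0$.

\begin{lem}\label{lem:markov}
\emph{(i)} If $|a_i|\le1$ for all $i$, then $\|\sum_ia_i(\Delta_i-\Delta_0)\|\le4d_*^2$.

\noindent\emph{(ii)} There are explicit rationals $\beta_1,\dots,\beta_A$ with $\sum_j|\beta_j|\le32nd_*^2$ such that, for every nonempty $U$,
\[
R_U-\Delta_0\approx\frac1{|U|}\sum_{j=1}^A\beta_j\big(B_U(q_j)-\Delta_0\big).
\]
\end{lem}

\begin{proof}
Let $|P|\le1$ have degree at most $d_*$, and let $Q(q)$ be its mean under $B_U(q)$. Then $Q$ is a polynomial of degree at most $d_*$, bounded by one on $[0,1]$, and
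\[
Q'(0)=\sum_{i\in U}(\Delta_i-\Delta_0)(P).
\]
Markov's inequality states that $\max|Q'|\le2d_*^2\max|Q|$ on $[0,1]$ for polynomials of this degree. Apply it to the set $U$ of positive summands, and to the set of negative ones. This gives (i).

Iterating Markov's inequality gives $|Q^{(A+1)}|\le(2d_*^2)^{A+1}$. Interpolate $Q$ at $0,q_1,\dots,q_A$. The derivative of the interpolant at zero is $\sum_j\beta_j(Q(q_j)-Q(0))$, where
\[
\beta_j=\frac1{q_j}\prod_{1\le i\le A,\ i\ne j}\frac{q_i}{q_i-q_j}.
\]
The product has absolute value at most $\prod_{l\ge1}(1-2^{-l})^{-1}<4$, and $\sum_j1/q_j\le8nd_*^2$. By the remainder formula for interpolation, this derivative differs from $Q'(0)$ by at most $(2d_*^2)^{A+1}\prod_{j=1}^Aq_j\le2d_*^2\,2^{-A^2/2}$. This gives (ii).
\end{proof}

\myparagraph{Layout}
Put $m=2GA^3$ and $b=2Am$. Let $w_0$ be the largest power of two not exceeding $w/n^2$. A \emph{slot} is a set of $w_0$ steps, indexed by \emph{words} in $\{\pm1\}^{\log w_0}$. An operation has one slot for each triple
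\[
(c,j,l)\in\{\pm1\}^A\times[A]\times[b].
\]
This uses at most $w$ steps, and the others are zero. Since $\rho\ge2$, the number $\eta=4d_*^2/w_0$ satisfies $b\eta\le1/n$.

After operation $g$ the program has a label $\lambda_g\in\{\circ,+,-\}$. It is \emph{idle} if $\lambda_g=\circ$, and \emph{active} otherwise. An active program has a seed in $\{\pm1\}^m$, which never changes. The seed has $G$ parts of $2A^3$ bits, and operation $g$ uses only part $g$. If $\omega=\bot$, then $\lambda_0=\circ$. Otherwise $\omega$ is uniform in $\{\pm1\}^m$, it is the seed, and $\lambda_0=+$. An active program will stay active. The answer is $y=\one[\lambda_G\ne\circ]$.

Define weights on labels by $h_g(\circ)=-1$ for all $g$, and
\[
h_0(\pm)=\pm\frac{1-\epsilon_0}{\epsilon_0},\qquad
h_g(\pm)=\pm\frac{(1-\epsilon_g')\,n}{\epsilon_g}\quad(g\ge1),\qquad
\epsilon'_g=(1-1/n)\,\epsilon_g .
\]
Thus $|h_g|\le n/\epsilon_g=w^{O(1)}$.

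\myparagraph{Operation $g$ of an idle program}
It uses the following hidden bits, which we call \emph{primary}:
\begin{itemize}
\item a string $(c,e)$, where $c$ has $A$ bits and the syndrome has $\log(1/\epsilon_g)+A$ bits;
\item a word $W_{j,l}$ for each $(j,l)\in[A]\times[b]$.
\end{itemize}
There are at most $A^7$ primary bits. The operation is \emph{triggered} if the first $\log(1/\epsilon_g)$ bits of the syndrome are all $+1$. The last $A$ bits encode a set $J\subseteq[A]$. Step $i$ of slot $(c',j,l)$ fires exactly when
\[
c=c',\qquad\text{the operation is triggered},\qquad j\in J,\qquad W_{j,l}=i .
\]
Since $c$ is fixed by the first condition, this is a subcube test.

If no step fires, the program stays idle. Otherwise, which happens with probability $\epsilon_g'$, it becomes active. Its label is $+$ if $|J|$ is odd and $-$ if $|J|$ is even. To form its seed, split the $b$ words $W_{\min J,l}$ into $m$ groups of $2A$, and multiply the first bits of the words in each group. The label and the seed can be read from $z_g$.

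For a set $\alpha$ of hidden bits of operation $g$, and for an idle start, put
\[
L^\alpha(\lambda)=\big[\chi_\alpha\one\{\lambda_g=\lambda\};z_g\big].
\]
These are the correlations that active programs must cancel. A \emph{template} is a product law on the slots in which each factor is $\Delta_0$, $R_U$ or $B_U(q_j)$, where $U$ is a set of words obtained by fixing some coordinates.

\begin{lem}\label{lem:list}
One can compute in polynomial time a list of $T\le n^4$ entries $(\alpha_t,\ell_t,\nu_t,\kappa_t)$ as follows. Each $\alpha_t$ is a nonempty set of at most $k$ primary bits, $\ell_t\in\{+,-\}$, $\nu_t$ is a template, and $|\kappa_t|\le64\,\epsilon_gn^4d_*^2/w$. For all $1\le|\alpha|\le k$ and all labels $\lambda$,
\[
L^\alpha(\lambda)\approx\sum_{t:\ \alpha_t=\alpha,\ \ell_t=\lambda}\kappa_t(\nu_t-\Delta_0).
\]
\end{lem}

\begin{proof}
If $\alpha$ contains a bit that is not primary, then $L^\alpha=0$. There are at most $A^{7k}\le n$ other sets $\alpha$. The label is a function of the syndrome, so $L^\alpha(\lambda)$ has total mass zero. In particular $L^\alpha(\circ)$, which is a multiple of $\Delta_0$, vanishes.

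Partition the event that the program becomes active according to $c$, $J$ and the values of the word bits in $\alpha$. There are at most $n^22^k$ parts $E$. On each, $\chi_\alpha$ is a constant $\chi_E$. The conditional law $\nu_E$ of $z_g$ is a template in which at most $Ab$ slots have a law $R_U$ and the others are zero. Each such $U$ has $|U|\ge w_0/2^k\ge w/(2n^3)$. Since the total mass is zero,
\[
L^\alpha(\lambda)=\sum_{E\text{ with label }\lambda}\Prob(E)\,\chi_E\,(\nu_E-\Delta_0).
\]
Switch the nonzero slots on one at a time. This writes $\nu_E-\Delta_0$ as a sum of at most $Ab$ products, each with one factor $R_U-\Delta_0$ and all other factors of the form $R_{U'}$ or $\Delta_0$. Replace that one factor using Lemma \ref{lem:markov}(ii). The total error is negligible.

Each product becomes a combination of $A+1$ templates whose coefficients sum to zero. We may therefore subtract $\Delta_0$ from each template. After multiplication by $\Prob(E)\le\epsilon_g$, each coefficient is at most $32\epsilon_gnd_*^2/|U|$ in absolute value. The number of entries is at most $n\cdot n^22^k\cdot Ab(A+1)\le n^4$.
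\end{proof}

\myparagraph{Operation $g$ of an active program}
Let $\lambda=\lambda_{g-1}$. The program draws $t\in[T]$ and the new label $\lambda'\in\{+,-\}$ uniformly and independently. It then draws $\xi\in\{\pm1\}^{\alpha_t}$ with probability
\[
2^{-|\alpha_t|}\big(1+\varphi\,\chi_{\alpha_t}(\xi)\big),\qquad
\varphi=-2^{|\alpha_t|+1}\,T\,\kappa_t\,h_{g-1}(\lambda)\,\one[\lambda'=\ell_t].
\]
This is a probability distribution, because
\[
|\varphi|\le2^{k+1}n^4\cdot\frac{64\,\epsilon_gn^4d_*^2}{w}\cdot\frac{n}{\epsilon_{g-1}}
\le\frac{\rho\,n^{10}d_*^2}{w}\le1 .
\]
It is this inequality that fixes the growth factor $\rho$. The draw has at most $n^5$ outcomes. It is made from the first $A^3$ bits of part $g$ of the seed, with negligible rounding error when these bits are uniform.

The operation outputs a sample of $\nu_t$ if the primary bits in $\alpha_t$ equal $\xi$, and zero otherwise. The sample is taken from further hidden bits, called \emph{secondary}: one word for each slot, and $\lceil2\Lambda\rceil$ bits for each step. These are first multiplied by a $k$-wise uniform mask. Such a mask needs $O(k\Lambda)$ uniform bits \cite{abi}, which come from the other half of part $g$ of the seed.
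\begin{itemize}
\item In a slot with law $R_U$, step $i\in U$ tests that the masked word agrees with $i$ on the free coordinates of $U$.
\item In a slot with law $B_U(q_j)$, step $i\in U$ tests that its first $\log(1/q_j)\le2\Lambda$ masked bits are all $+1$.
\end{itemize}
Each of these tests also requires that the bits in $\alpha_t$ equal $\xi$. All other steps are zero. Given the label and the seed, every step is again a subcube test.

\myparagraph{The assumptions hold}
The label and the seed are computable in polynomial time from $(\omega,z_{<g})$, and hence so are the subcubes. On histories that cannot occur, use the empty subcube. There are at most $w^2$ hidden bits in all, and each step involves a fixed set of at most $K=2A^7$ of them. By \eqref{eq:affine}, the step is a linear threshold function of the features $\pi_0$ and $(\pi_rX_{r,j})_{r,j}$, with weights $1$ and $(\sigma_r\one[j=j_r])_{r,j}$. The dimension is at most $Kn+1\le n^2$. After normalization, the margin is at least $((Kn+K^2)(K+1))^{-1/2}\ge1/n$.

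\medskip
It remains to prove concealment at degree $d_*$. The answer is a function of $\omega$ and the syndromes, so $[\chi_\alpha;(\omega,y)]=0$ for $1\le|\alpha|\le k$. For the other condition we first make the seeds independent. In the \emph{ideal process}, a program that becomes active receives a fresh uniform seed, and the draws of $(t,\lambda',\xi)$ are exact.

\begin{lem}\label{lem:ideal}
For $|\alpha|\le k$, the measures $[\chi_\alpha;z]$ of the real and ideal processes differ by a measure of negligible seminorm.
\end{lem}

\begin{proof}
We first replace the seed. There is nothing to do if $\omega\ne\bot$ or if the program stays idle. Otherwise, condition on the operation $g$ at which it becomes active. Condition also on all hidden bits of operations $1,\dots,g$, except the $b$ words $W_{\min J,l}$. These words remain independent and uniform. Let $Y$ be the contents of their slots, $\mathsf s$ the seed, and $\chi'$ the factor of $\chi_\alpha$ that involves them.

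Later operations depend on these words only through $\mathsf s$. Up to a sign and a point mass, the real measure is therefore
\[
\sum_{r\in\{\pm1\}^m}\big[\chi'\one\{\mathsf s=r\};Y\big]\otimes\Phi_r ,
\]
where each $\Phi_r$ is a signed measure on the later steps with $\ell_1$ norm at most one. With a fresh seed, $\one\{\mathsf s=r\}$ is replaced by $2^{-m}$. Expand this indicator in characters. The seminorm of the difference is at most
\[
\sum_{\emptyset\ne S\subseteq[m]}\Big\|\Big[\chi'\prod_{i\in S}\mathsf s_i\,;Y\Big]\Big\| .
\]
Each measure in this sum is a product over slots. For each $i\in S$, at least $2A-k\ge A$ slots of group $i$ are not involved in $\chi'$. The factor of such a slot is the average over words $W$ of $\Delta_W$, signed by the first bit of $W$. The signs sum to zero, so Lemma \ref{lem:markov}(i) bounds its seminorm by $\eta$. The other factors have seminorm at most one. The sum is thus at most $(1+\eta^A)^m-1\le2mn^{-A}$, which is negligible.

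Once the seed is fresh, making the draws exact changes the joint law of $(u,z)$ by a negligible amount in total variation.
\end{proof}

\myparagraph{Cancellation in the ideal process}
Given $\lambda_{g-1}$, the hidden bits, the output and the new label of operation $g$ are now independent of the past. For a set $\alpha$ of hidden bits of this operation, let $\Gamma^\alpha(\lambda,\lambda')$ be $[\chi_\alpha\one\{\lambda_g=\lambda'\};z_g]$ conditional on $\lambda_{g-1}=\lambda$. By definition, $\Gamma^\alpha(\circ,\lambda')=L^\alpha(\lambda')$.

Let $\lambda$ and $\lambda'$ be active. Given the primary bits, the measure of $z_g$ on the event $\lambda_g=\lambda'$ is
\begin{equation}\label{eq:active}
\frac12\Theta-h_{g-1}(\lambda)\sum_{t:\ \ell_t=\lambda'}\kappa_t\,\chi_{\alpha_t}\,(\nu_t-\Delta_0),
\qquad \Theta=\Delta_0+\frac1T\sum_t2^{-|\alpha_t|}(\nu_t-\Delta_0).
\end{equation}
In particular, $\Gamma^\emptyset(\lambda,+)=\Gamma^\emptyset(\lambda,-)=\Theta/2$. If $|\alpha|\le k$ and $\alpha$ contains a secondary bit, then $\Gamma^\alpha=0$. Indeed, the masked bits are independent of the mask, and the output depends on the mask only through them. The character $\chi_\alpha$ then contains a character of the mask, which has mean zero. Together with \eqref{eq:active} and Lemma \ref{lem:list}, this gives
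\begin{equation}\label{eq:kernel}
\Gamma^\alpha(\lambda,\lambda')\approx-h_{g-1}(\lambda)\,L^\alpha(\lambda')
\qquad\text{for }1\le|\alpha|\le k .
\end{equation}
The relation holds for all labels. For $\lambda=\circ$ it is an identity, and for $\lambda'=\circ$ both sides vanish.

Now fix any set $\alpha$ of hidden bits with $1\le|\alpha|\le k$. Let $\alpha^{g}$ be its part in operation $g$, and $\alpha^{\le g}$ its part in the first $g$ operations. Put $\mu_g(\lambda)=[\chi_{\alpha^{\le g}}\one\{\lambda_g=\lambda\};z_{\le g}]$, where $\mu_0(\lambda)$ is the number $\Prob(\lambda_0=\lambda)$. Then
\begin{equation}\label{eq:rec}
\mu_g(\lambda')=\sum_\lambda\mu_{g-1}(\lambda)\otimes\Gamma^{\alpha^g}(\lambda,\lambda').
\end{equation}
We prove by induction on $g$ that
\begin{enumerate}
\item[(I)] $\sum_\lambda h_g(\lambda)\mu_g(\lambda)\approx0$;
\item[(II)] if $\alpha^{\le g}\ne\emptyset$, then $\mu_g(\lambda)\approx0$ for every $\lambda$.
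\end{enumerate}
Since $G$ is fixed and the weights are $w^{O(1)}$, negligible errors stay negligible. For the same reason, the conclusion of (II) implies (I). For $g=0$, statement (I) is exact by the choice of $h_0$, and (II) is vacuous. For $g\ge1$ there are three cases.

If $\alpha^g\ne\emptyset$, then \eqref{eq:kernel}, \eqref{eq:rec} and (I) for $g-1$ give
\[
\mu_g(\lambda')\approx-\Big(\sum_\lambda h_{g-1}(\lambda)\mu_{g-1}(\lambda)\Big)\otimes L^{\alpha^g}(\lambda')\approx0 .
\]

If $\alpha^g=\emptyset$ and $\alpha^{\le g-1}\ne\emptyset$, then (II) follows from \eqref{eq:rec} and (II) for $g-1$.

If $\alpha^{\le g}=\emptyset$, only (I) has to be checked. An active label $\lambda$ contributes nothing, because $\Gamma^\emptyset(\lambda,\pm)=\Theta/2$ and $h_g(+)=-h_g(-)$. For the idle label, let $R_{c,j}$ be the law of independent uniform unit vectors in the $b$ slots $(c,j,\cdot)$. The operation is triggered with a given pair $(c,J)$ with probability $\epsilon_g/n^2$. By the choice of $h_g$ and of the label, expanding the product below over the sets $J$ gives
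\[
\sum_{\lambda'}h_g(\lambda')L^\emptyset(\lambda')
=-(1-\epsilon'_g)\,\frac1n\sum_c\ \bigotimes_{j=1}^A\big(\Delta_0-R_{c,j}\big),
\]
where the slots belonging to other values of $c$ are zero. By Lemma \ref{lem:markov}(i), applied one slot at a time, $\|\Delta_0-R_{c,j}\|\le b\eta\le1/n$. The right-hand side thus has seminorm at most $n^{-A}$. This completes the induction.

The answer is a function of $\lambda_G$. So (II) for $g=G$ gives $[\chi_\alpha;z]\approx0$ in the ideal process, and Lemma \ref{lem:ideal} transfers this to the real one. The family is concealed at degree $d_*$, and Lemma \ref{lem:sq} proves part (b). \qed

\section{Proofs of Section 5}

\subsection{Proof of Corollary \ref{cor:table}}

For $\delta=w^{-G+1/2}$, Theorem \ref{thm:lower}(a) gives $a\ge1/9$. Part (b) gives the first three rows, since $M$ exceeds every polynomial in $w$. For the fourth row, apply Theorem \ref{thm:upper} with $d=1$ to the oracle inputs. There Assumption \ref{as:shift} holds with any positive bound, and we take $\delta(\gamma/7)^{G+1}w^{-G}$. The predictor has error at most $\delta$ on $x$, and so at most $2\delta$ on $\tx$. The last row is the teacher forcing bound of Theorem \ref{thm:upper}. \qed

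\subsection{Proof of Corollary \ref{cor:samples}}

\emph{Upper bounds.} Run the learner of Theorem \ref{thm:upper} with $d=1$ and $\delta=(\gamma/7)^{G+1}w^{-G}/20$. It makes $w^{1+o(1)}$ queries, of dimension at most $p$ and tolerance $\tau=w^{-G-o(1)}$. Averaging $O(p\,\tau^{-2}\log w)$ stochastic replies answers one query with failure probability $w^{-2}$. The total is $w^{2G+1+o(1)}$ examples. For teacher forcing take $\delta=\gamma/100$. The number of queries, their dimension and the inverse tolerance are then at most $w^{1+o(1)}$.

\emph{Lower bound.} Take the family of Theorem \ref{thm:lower} with $d=1$, and with $\delta=w^{-G+o(1)}$ large enough that $a\ge1/9$. Call this the shifted problem. In the clean problem, the programs are the same but $\omega=\bot$ always, so the detector is perfect. For each key, the two laws of $(\tx,z)$ are within $\delta$ in total variation.

Fix a map $F$, and translate it so that its mean in the shifted problem is zero. Then $\|F\|\le2$, and by Jensen's inequality the density $\mathcal R'$ of the shifted reply is at least $e^{-2}$. The $j$th moments of $F$ in the two problems differ by at most $2\delta\cdot2^j$. By \eqref{eq:hermite}, the $\chi^2$ divergence of the clean reply from the shifted one is at most $4e^6\delta^2$. The same bound holds for the Kullback--Leibler divergence.

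By the chain rule and Pinsker's inequality, a learner that uses $o(\delta^{-2})$ examples has output laws within $o(1)$ of each other in the two problems. By Theorem \ref{thm:lower}, with probability $1-o(1)$ its output has error at least $1/9-2/M$ in the shifted problem. Its error in the clean problem is then at least $1/9-2/M-\delta>1/10$. \qed

\end{document}
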